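# Single-Index Models from unit noise down to no noise: minimax rates for the index and an optimal rank estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=g(\beta_0'X)+\sigma\varepsilon$ with $p$ covariates and $n\ge Cp$ observations. The noise level $\sigma\in[0,1]$ may depend on $n$, or vanish. The unknown link is piecewise monotone, with slope bounded away from zero on some interval. Covariates and errors are independent, with unknown continuous laws subject to regularity conditions. For Lipschitz links, the minimax rate for the direction $\beta_0$ is shown to be
$$\max\Big\{\sigma\sqrt{p/n},\ \sqrt{p\sigma}/n,\ p/n^2\Big\}.$$
It is attained by an estimator that sees the responses only through their ranks and does not know $\sigma$. For links of non-integer Hölder order $s>1$ we also find the exact rate, logarithms included. It equals the rate of linear regression as long as $\sigma\ge n^{-s}$. No rank estimator can profit from this extra smoothness. Finally, in a Gaussian linear example with $\sigma=1/n$, maximizing the rank correlation loses a factor of order at least $n^{1/6}$.

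**Key words:** single-index model; rank correlation; minimax rate; small noise.

**AMS Classification:** 62G05, 62G08, 62C20.

## 1 Introduction

Suppose that we observe independent copies of a pair $(X,Y)\in\mathbf R^p\times\mathbf R$, $p\ge2$, with
$$Y=g(\beta_0'X)+\sigma\varepsilon,\qquad 0\le\sigma\le1. \tag{1.1}$$
The link $g$ is unknown, so neither the length nor the sign of $\beta_0$ is identified. We take $|\beta_0|=1$ and measure the error of a unit vector $b$ by $\ell(b)=\min(|b-\beta_0|,|b+\beta_0|)$.

For a fixed noise level, root-$n$ estimators are well known. They include direct estimators (Härdle and Stoker (1989), Hristache et al. (2001)) and M-estimators (Ichimura (1993)). For a monotone link, Han (1987) maximizes the rank correlation between $Y$ and $b'X$. Sherman (1993) proved this estimator asymptotically normal, and Fan et al. (2020) obtained the rate $\sqrt{p/n}$ in growing dimension. Geenens and Simar (2005) extended the criterion to non-monotone links by ranking fitted values instead.

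The argument for rank correlation is, however, an argument about small noise: the responses are ordered almost like the signal. Fixed-noise theory may describe that situation poorly. In the cubic-link experiment of Geenens and Simar, the mean squared error drops from 0.0253 to 0.0016 as $n$ goes from 50 to 200. This is a factor of 16, where root-$n$ theory predicts 4. Their experiments also suggest that estimating the link is free, and that rank correlation is hard to beat. Three questions follow. What does an unknown link cost when the noise is small? What is lost by keeping only the ranks? Is maximizing their correlation the best use of them?

Linear estimators treat the nonlinearity of $g$ as additional noise, so their error does not vanish with $\sigma$ (Plan and Vershynin (2016)). The work closest to ours is Pananjady and Foster (2021). For Gaussian covariates they obtain bounds that adapt to the noise level, give a complete algorithm for a class of monotone links, and prove upper and lower bounds without noise. To our knowledge the minimax rate as a function of $(n,p,\sigma)$ has remained open, even for monotone links.

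We answer the three questions for $n\ge Cp$, under assumptions (1)–(4) of section 3. These require a piecewise monotone link with a slope bounded away from zero somewhere, and regular continuous laws for $X$ and $\varepsilon$.

* For links of Hölder order $s\in[1,2)$, the minimax rate is
$$r_s=\max\Big\{\sigma\sqrt{\frac pn},\ \sqrt{\frac{p\sigma}{n^{s+1}}},\ \frac p{n^{s+1}}\Big\}. \tag{1.2}$$
For non-integer $s>2$ it is given by (2.1), where the last two terms gain a logarithm. Without noise it is of order $p\,n^{-s-1}\log^{1-\lfloor s\rfloor}(en/p)$. For integer $s\ge2$ our bounds match when $\sigma\ge n^{-s}$, and otherwise up to an arbitrarily small power of $n$.
* The best rate obtainable from the ranks is $r_1$, whatever the smoothness. Ranks thus lose only a constant factor if $s=1$ or $\sigma\gtrsim1/n$, and more than that otherwise.
* In a Gaussian linear model with $p=2$ and $Cn^{-2}\le\sigma\le n^{-1/2}$, Han's estimator has error at least $c(\sigma/n)^{2/3}$ with probability bounded away from zero. Inside that range it is therefore not rate optimal.

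Section 2 constructs the estimator and section 3 bounds its error. Section 4 checks the design assumption for log-concave laws. Section 5 proves the lower bounds, section 6 treats Han's estimator, and section 7 concludes. The main lemma is proved in the appendix.

## 2 The estimator

Fix $s\ge1$ and an integer $K\ge1$, and write $m=\lceil s\rceil-1$ and $\alpha=s-m\in(0,1]$. The letters $c,C$ denote positive constants depending only on $(s,K)$, and $\asymp$ means equality up to such constants. Throughout, $p\le n$.

**The rate.** Let $\Lambda$ be the distribution function of a product of $\lfloor s\rfloor$ independent uniform variables on $[0,1]$. It is concave on $[0,\infty)$, and $\Lambda(x)\asymp x\log^{\lfloor s\rfloor-1}(e/x)$ on $(0,1]$. Define
$$N(t)=n\Lambda(n^st),\qquad \rho(t)=t\sqrt{p/N(t)},\qquad \bar\sigma=\sigma\vee t_*,\qquad r=r_s=\rho(\bar\sigma), \tag{2.1}$$
where $t_*$ is the smallest solution of $N(t)=p$. For $s<2$ this is (1.2).

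The sample contains about $N(t)$ local contrasts that cancel the link up to an error $t$. A linear regression on $N(t)$ contrasts with noise level $t$ has error $\rho(t)$. One needs $t\ge\sigma$ and at least $p$ contrasts, which explains (2.1).

The properties of $\Lambda$ give
$$N(t)/t\ \text{ is nonincreasing},\qquad N(t)\ge c\,(t/u)^{2/3}N(u)\quad(0<u\le t\le2n^{-s}). \tag{2.2}$$
Hence $\rho$ is an increasing bijection of $(0,\infty)$, the ratio $\rho(t)/t$ is nonincreasing, and
$$cn^{-s-3/2}\le t_*\le r\le(\sigma\vee n^{-s})\sqrt{p/n}. \tag{2.3}$$
We shall also use
$$\mathrm{vol}\{x\in[0,1]^{m+1}:x_1\cdots x_m\,x_{m+1}^\alpha\le y\}\asymp\Lambda(y). \tag{2.4}$$
For $\alpha=1$ this is an equality. For $\alpha<1$ the volume is $\int_0^1\Lambda(yx^{-\alpha})dx$, which lies between $\Lambda(y)$ and $\Lambda(y)/(1-\alpha)$.

**Local contrasts.** Cut $[-1,1]$ into $8K$ equal *windows*, and each window into $n$ equal *cells*. Given $n$ observations and a unit vector $b$, put $T_i=b'X_i$. A *group* is the content of a cell holding exactly $m+2$ of the $T_i$. With indices running over a group, set
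$$D=\min_i\prod_{k\ne i}|T_i-T_k|,\qquad a_i=\frac D{\prod_{k\ne i}(T_i-T_k)},\qquad \omega=\min_{i\ne j}|T_i-T_j|^\alpha\prod_{k\ne i,j}|T_i-T_k|.$$
Then $\sum a_i=0$, $\max|a_i|=1$ and $\omega\le n^{-s}$. If $f^{(m)}$ is $\alpha$-Hölder with constant $K$, then
$$\Big|\sum a_if(T_i)\Big|\le K\omega. \tag{2.5}$$
Indeed, the sum is $D$ times a divided difference of order $m+1$. That divided difference is a difference of two values of $f^{(m)}/m!$, divided by the diameter $\Delta$ of the group, and $D\Delta^{\alpha-1}\le\omega$.

For a target accuracy $\tau>0$, define
$$S=\begin{cases}\mathrm{sign}\big(\sum a_iY_i\big)&\text{if }s=1,\\[2pt] \tanh\big(\sum a_iY_i/(\omega+\tau)\big)&\text{if }s>1,\end{cases}\qquad W=(I-bb')\sum a_iX_i,\qquad w=\frac{1\{\rho(\omega)\le\tau\}}{(N(\omega)\vee p)^{1/4}}.$$
For a window $J$, let
$$\Gamma_J(b,\tau)=\sum_{\text{groups in }J}w\,S\,W.$$
When $s=1$ the groups are pairs, $\omega=|T_i-T_j|$, and $SW$ is the projection of $\mathrm{sign}(Y_i-Y_j)(X_i-X_j)$ on $b^\perp$.

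**The procedure.** We use two samples of size $n$. By (2.2), doubling $n$ changes $r$ by a bounded factor only. The constants $M$, $\lambda\le1/3$ and $\tau_0$ below depend only on $(s,K)$.

*(a) Pilot.* On the first sample, maximize the generalized rank correlation
$$R_n(b,\gamma)=\binom n2^{-1}\sum_{i<j}\mathrm{sign}(Y_i-Y_j)\,\mathrm{sign}\big(\gamma(b'X_i)-\gamma(b'X_j)\big)$$
over unit vectors $b$ and step functions $\gamma$ with at most $M$ steps. Call the resulting vector $\tilde b$.

*(b) Descent.* Let $\tau_l=(1-\lambda^2/4)^l\tau_0$. To form $[u]_l$, normalize $u$, round its coordinates to the nearest multiples of $\lambda^2\tau_l/(4\sqrt p)$, and normalize again. This moves a unit vector by at most $\lambda^2\tau_l/4$. For each window $J$ and each sign $\pm$, start from $b_0=[\tilde b]_0$ and iterate on the first sample
$$b_{l+1}=\Big[\,b_l\pm\lambda\tau_l\,\frac{\Gamma_J(b_l,\tau_l)}{|\Gamma_J(b_l,\tau_l)|}\Big]_{l+1}\qquad(0/0=0)$$
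until $\tau_l\le t_*$. This produces $16K$ candidates.

*(c) Selection.* On the second sample, let $Q(b,\tau)=\max_J|\Gamma_J(b,\tau)|$. A candidate $u\ne b$ *challenges* the candidate $b$ if $Q(u,\tau)\le Q(b,\tau)$ for $\tau=|u-b|$. Let $H(b)$ be the largest distance from $b$ to a challenger, or $0$ if there is none. The estimator $\hat\beta$ is a candidate minimizing $H$.

The noise level appears nowhere, and for $s=1$ only the ranks of the responses are used.

Several ingredients are borrowed. The pilot is a sieve version of the criterion of Geenens and Simar (2005). Removing a smooth function by differencing is classical (Yatchew (1997)), and unusually close design points are exploited in variance estimation (Shen et al. (2020)). Shrinking the band of comparisons along the iterations recalls margin-based active learning (Balcan and Long (2013)). The geometric steps are those of Goffin (1977), the rounding is Le Cam's discretization device, and the selection rule is that of Birgé (2006).

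## 3 Finite-sample theory

We work under the following assumptions.

**(1)** *$\varepsilon$ is independent of $X$. Its density is at most $K$ everywhere and at least $1/K$ on $[-1/K,1/K]$.*

**(2)** *(i) The orthogonal projection of $X$ on any subspace of dimension at most three has a density bounded by $Ke^{-|x|/K}$.*

*(ii) For every unit $b$ with $|b-\beta_0|\le1/K$, the density of $b'X$ is at least $1/K$ on $[-1,1]$, and $\mu_b(t)=E[X\mid b'X=t]$ satisfies $|\mu_b(t)-\mu_b(u)|\le K|t-u|^{1/2}$ there.*

**(3)** *$\mathbf R$ splits into at most $K$ intervals on each of which $g$ is monotone. On some interval $J_0\subset[-1,1]$ of length $1/K$, we have $|g(t)-g(u)|\ge|t-u|/K$.*

**(4)** *On $[-2,2]$, $g$ is $K$-Lipschitz and $|g^{(m)}(t)-g^{(m)}(u)|\le K|t-u|^\alpha$.*

The errors need neither moments nor symmetry. The choice of $[-1,1]$ fixes the units of $X$. The interval $J_0$ is unknown, and elsewhere the link may be flat. Assumption (4) for any $s$ implies assumption (4) for $s=1$, so the rank version of the estimator is always available.

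**Theorem 3.1.** *There are $M,\lambda,\tau_0$ depending only on $(s,K)$ with the following property. For every $\eta>0$ there is $C_\eta=C(s,K,\eta)$ such that, under assumptions (1)–(4), for all $n\ge C_\eta p$ and all $\sigma\in[0,1]$,*
$$P\big(\ell(\hat\beta)>C_\eta\,r_s\big)\le\eta.$$

The proof rests on one lemma. The interval $J_0$ contains three consecutive windows. Let $J_*$ be the middle one, and let $\epsilon_*$ be $+1$ or $-1$ according as $g$ increases or decreases on $J_0$. Put
$$\Phi(x)=\frac x{\sigma+x}\,N(\sigma+x)^{3/4},\qquad\Phi(0)=0.$$
The function $\Phi$ is nondecreasing, and $\Phi(x)/x$ is nonincreasing.

**Lemma 3.2.** *Under (1)–(4) there are $\bar\tau,c,C$ depending only on $(s,K)$ such that the following holds. Let $\tau\le\bar\tau$ satisfy $G:=\min(\tau/r,\sqrt{n/p})\ge C$, and let $b$ be a fixed unit vector with $d=|b-\beta_0|\le2\tau$. With probability at least $1-C\exp(-pG^{1/24})$,*
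$$\max_J|\Gamma_J(b,\tau)|\le C\Phi(d)+CG^{-1/24}\Phi(\tau), \tag{3.1}$$
*and, if moreover $d\ge\tau/2$,*
$$\epsilon_*\,\beta_0'\Gamma_{J_*}(b,\tau)\ge c\,\tau\,\Phi(\tau). \tag{3.2}$$

**Proof of Theorem 3.1.** When (3.1) and (3.2) both hold, $\epsilon_*\beta_0'\Gamma_{J_*}/|\Gamma_{J_*}|\ge\lambda\tau$ for some $\lambda=\lambda(s,K)\le1/3$. This defines $\lambda$, and we take $\tau_0=\lambda^2\bar\tau/10$. We treat the three stages in turn.

*Step 1: the pilot.* Write $U=\beta_0'X$ and $R=ER_n$, and let $(\tilde X,\tilde U,\tilde\varepsilon)$ be an independent copy of $(X,U,\varepsilon)$. The kernel of $R_n$ is determined by the order of the two responses, by at most $M$ half-spaces, and by one of finitely many orderings of the steps. The kernels thus form a VC class of dimension at most $C_Mp$. Hoeffding's representation of a U-statistic as an average of sample means gives
$$E\sup|R_n-R|\le C_M\sqrt{p/n}. \tag{3.3}$$

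The function $\Psi_0(x)=E\,\mathrm{sign}(x+\sigma\varepsilon-\sigma\tilde\varepsilon)$ is odd and nondecreasing, and $|\Psi_0(x)|\ge c\min(1,|x|)$ by assumption (1). With $R^*=E|\Psi_0(g(U)-g(\tilde U))|$, we have
$$R^*-R(b,\gamma)=E\Big[|\Psi_0(g(U)-g(\tilde U))|\cdot\big|\mathrm{sign}(g(U)-g(\tilde U))-\mathrm{sign}(\gamma(b'X)-\gamma(b'\tilde X))\big|\Big].$$

Cut $\mathbf R$ into $M$ intervals of equal probability for $U$, and let $\gamma_0$ take on each of them one of the values of $g$ there. For every $y$, the map $u\mapsto\mathrm{sign}(g(u)-y)$ is constant on all but $C$ of these intervals, by assumption (3). Replacing $g$ by $\gamma_0$ in one argument at a time gives $R^*-R(\beta_0,\gamma_0)\le C/M$.

Conversely, suppose $R^*-R(b,\gamma)\le\epsilon^2$. Restrict the expectation to $U,\tilde U\in J_0$ and separate the event $|U-\tilde U|\le\epsilon$. This gives
$$E\Big[1\{U,\tilde U\in J_0\}\,\big|\epsilon_*\mathrm{sign}(U-\tilde U)-\mathrm{sign}(\gamma(b'X)-\gamma(b'\tilde X))\big|\Big]\le C\epsilon.$$
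Integrating out $\tilde X$, we get $E[1\{U\in J_0\}|F(U)-F_1(b'X)|]\le C\epsilon$ for some function $F_1$. Here $F(u)=E[1\{\tilde U\in J_0\}\mathrm{sign}(u-\tilde U)]$ has slope at least $2/K$ on $J_0$. By Markov's inequality, with probability at least $1/(2K^2)$ the variable $U$ lies in an interval of length $C\epsilon$ determined by $b'X$.

Write $\beta_0=\kappa b+\delta v$, with $v\perp b$ a unit vector and $\delta\ge0$. By assumption (2i) for $(b'X,v'X)$, the last probability is at most $C\epsilon/\delta$. Hence $\ell(b)\le\sqrt2\,\delta\le C\epsilon$.

Take $M$ large, and then $n/p$ large. By (3.3), $\ell(\tilde b)\le\tau_0/2$ with probability at least $1-\eta/5$. The pair $(-\beta_0,g(-\cdot))$ also satisfies the assumptions. Steps 2 and 3 can thus be applied to both representations, and it is enough to continue on the event $|\tilde b-\beta_0|\le\tau_0/2$.

*Step 2: the descent.* Let $A$ be large, let $n\ge A^2p$, and let $l_*$ be the first $l$ with $\tau_l<Ar$. The deterministic set
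$$\mathcal B_l=\{[u]_l:\ |u|=1,\ |u-\beta_0|\le\tau_l\}$$
has at most $C^p$ elements, by comparison of volumes. Apply Lemma 3.2 with $\tau=\tau_l$ to every $b\in\mathcal B_l$ and every $l<l_*$. The total probability of failure is at most
$$\sum_{l<l_*}C^p\exp(-pG_l^{1/24}),\qquad G_l=\min(\tau_l/r,\sqrt{n/p})\ge A.$$
The ratios $\tau_l/r$ form a geometric sequence, so the terms with $G_l=\tau_l/r$ add up to at most $C\exp(-A^{1/24}/2)$. By (2.3) there are at most $C\log n$ other terms, each at most $\exp(-n^{1/48}/2)$. For large $A$ the total is below $\eta/5$.

Outside this event, consider the run with window $J_*$ and sign $\epsilon_*$. We claim that $b_l\in\mathcal B_l$ and $d_l=|b_l-\beta_0|\le\tau_l$ for all $l\le l_*$. This holds for $l=0$. Assume it for some $l<l_*$, and let $y=b_l+\lambda\tau_le$ be the next point before normalization, where $e\perp b_l$. If $d_l\ge\tau_l/2$, then $e'\beta_0\ge\lambda\tau_l$, and
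$$|y-\beta_0|^2=d_l^2-2\lambda\tau_l\,e'\beta_0+\lambda^2\tau_l^2\le(1-\lambda^2)\tau_l^2.$$
If $d_l<\tau_l/2$, then $|y-\beta_0|\le(\frac12+\lambda)\tau_l$. In both cases $|y-\beta_0|\le(1-\lambda^2/2)\tau_l$.

Since $|y|\ge1$, normalizing $y$ projects it on the unit ball, which does not increase this distance. Rounding adds at most $\lambda^2\tau_l/4$. The claim follows.

Whatever the data, step $l$ of any run moves the iterate by at most $\tau_l$, so all steps from $l$ on move it by at most $4\tau_l/\lambda^2$. The run above therefore ends at a candidate $b_*$ with
$$|b_*-\beta_0|\le A_1r,\qquad A_1=5A/\lambda^2.$$
For the same reason, any two candidates are within $\bar\tau$ of each other.

*Step 3: the selection.* Condition on the first sample. Let $A_2\ge2A_1$ be large and $n\ge A_2^2p$, so that $A_2r\le\sigma\vee n^{-s}$ by (2.3). We first note that
$$\Phi(x)\le C\sqrt{x/y}\;\Phi(y)\qquad(0<x\le y\le\sigma\vee n^{-s}). \tag{3.4}$$
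Indeed $\Phi(x)/\sqrt x=(x/h)^{1/2}(N(h)/h^{2/3})^{3/4}$ with $h=\sigma+x$. If $\sigma\le n^{-s}$, apply (2.2). Otherwise $N(h)=n$ and $\sigma\le h\le2\sigma$.

Let $b$ be a candidate with $\tau=|b-b_*|\ge A_2r$. Then $\tau/2\le|b-\beta_0|\le2\tau$. Since $\Gamma_{J_*}(b,\tau)\perp b$, inequality (3.2) gives $Q(b,\tau)\ge c\Phi(\tau)$. On the other hand, (3.1) and (3.4) give
$$Q(b_*,\tau)\le C\big(\sqrt{A_1/A_2}+A_2^{-1/24}\big)\Phi(\tau).$$
If $A_2$ is large enough, then with probability at least $1-\eta/5$ no such $b$ challenges $b_*$. In that case $H(b_*)\le A_2r$.

Of two distinct candidates, at least one challenges the other. Hence $|\hat\beta-b_*|\le\max(H(\hat\beta),H(b_*))\le A_2r$, and $\ell(\hat\beta)\le(A_1+A_2)r$. $\square$

Stages (b) and (c) take $O(np\log n)$ operations. Stage (a) is a global search, which we do not claim to be polynomial in $p$, but any first-sample pilot of accuracy $\tau_0/2$ can replace it. For a monotone link and standard Gaussian $X$, one may normalize the average of $\mathrm{sign}(Y_i-Y_j)(X_i-X_j)$. Its mean is a multiple of $\beta_0$ of length at least $c$, and its mean squared error is at most $Cp/n$.

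## 4 Sufficient conditions for assumption 2

**Proposition 4.1.** *Let $X$ be centered and log-concave, with covariance eigenvalues in $[1/K_0,K_0]$. Suppose that $P(\beta_0'X\ge3)$ and $P(\beta_0'X\le-3)$ are at least $1/K_0$. Then assumption (2) holds with $K$ depending only on $K_0$.*

**Proof.** Marginals of $X$ are log-concave. An isotropic log-concave density in dimension at most three is bounded by $Ce^{-c|x|}$ with absolute constants (see Balcan and Long (2013)). This gives (2i). In the rest of the proof, constants depend on $K_0$.

If $|b-\beta_0|$ is small, Chebyshev's inequality shows that $T=b'X$ has probability at least $1/(2K_0)$ on each side of $[-2,2]$. By (2i) its density $f_b$ exceeds some $c>0$ at a point on each side. By log-concavity, $f_b\ge c$ on $[-2,2]$.

Let $v\perp b$ be a unit vector, $V=v'X$, and $f$ the density of $(T,V)$. Take $t,u\in[-1,1]$ with $\epsilon=|t-u|$ small, and write $u=(1-\epsilon)t+\epsilon t_1$ with $t_1=t\pm1$. Since $f_b(t_1)\ge c$, there is $|x_1|\le C$ with $f(t_1,x_1)\ge c$. Hence
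$$f(u,(1-\epsilon)x+\epsilon x_1)\ge f(t,x)^{1-\epsilon}f(t_1,x_1)^\epsilon\ge(1-C\epsilon)f(t,x).$$
Integrating in $x$, and exchanging $t$ and $u$, gives $f_b(u)/f_b(t)=1+O(\epsilon)$.

The law of $V$ given $T=u$ is therefore within $C\epsilon$, in total variation, of the law of $(1-\epsilon)V+\epsilon x_1$ given $T=t$. Both have bounded second moments, so $|v'(\mu_b(t)-\mu_b(u))|\le C\sqrt\epsilon$. For $\epsilon$ not small this holds by boundedness. As $v$ is arbitrary and $b'\mu_b(t)=t$, (2ii) follows. $\square$

## 5 The lower bounds

The rates cannot be improved, even when the laws of $X$ and $\varepsilon$ are known and the link is increasing.

**Theorem 5.1.** *Let $X\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$ and $2\le p\le n$, and let $\sigma\in[0,1]$ be known. Assumptions (1) and (2) then hold with $K=5$.*

*(a) Let $s=1$, or let $s>1$ be a non-integer. For every estimator based on $n$ observations there are $\beta_0$ and an increasing link satisfying (3) and (4) with $K=5$, such that $P(\ell(\hat\beta)\ge c\,r_s)\ge c$.*

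*(b) For every estimator based on the $X_i$ and the ranks of the $Y_i$, there are $\beta_0$ and a linear link with slope in $[1,2]$ such that $P(\ell(\hat\beta)\ge c\,r_1)\ge c$.*

For an integer $s\ge2$, the links constructed below for any $s_1\in(s,s+1)$ also satisfy assumption (4) for $s$. This gives the lower bound $c(s_1)\,r_{s_1}$.

The proof uses the integration by parts behind the van Trees inequality (Gill and Levit (1995)). That inequality alone is too weak for $\sigma<t_*$, because a few nearly tied observations carry a Fisher information that diverges as $\sigma\to0$. We neutralize them by moving the parameter only orthogonally to their covariates. This resembles the freezing of nearly tight constraints in Lovett and Meka (2015).

**Proof.** In case (b) take $s=1$.

*Step 1: reduction.* Write $X_i=(X_i^{(1)},Z_i)$, and let $\pi_0(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This density has finite Fisher information. Draw $\theta\in\mathbf R^{p-1}$ so that the variables $\sqrt p\,\theta_j/r$ are independent with density $\pi_0$. Its density $\Pi$ satisfies $E|\nabla\log\Pi|^2\le Cp^2/r^2$, and $|\theta|\le r\le\sqrt{p/n}$.

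In this proof set $U_i=X_i^{(1)}+\theta'Z_i$ and $Y_i=g(U_i)+\sigma\varepsilon_i$. In case (a), $g$ is an independent random function defined in Step 3. In case (b), $g(u)=u$. This is model (1.1) with $\beta_0=(1,\theta)/a$ and link $g(a\,\cdot)$, where $a=\sqrt{1+|\theta|^2}\le\sqrt2$.

Given $\hat\beta$, let $\hat\theta$ be the point in the support of $\Pi$ whose direction is nearest to $\pm\hat\beta$. Then $|\hat\theta-\theta|\le\min(C\ell(\hat\beta),2r)$. It is therefore enough to prove
$$E|\hat\theta-\theta|^2\ge cr^2. \tag{5.1}$$

Assume $\sigma>0$ until the last step. Let $f(y|U)$ be the density of the responses given $U=(U_1,\dots,U_n)$ in case (a), and the probability of the ranking in case (b). Put $\partial_i=\partial/\partial U_i$ and $I_i=E[(\partial_i\log f)^2\mid U]$.

Let $d_1\le\dots\le d_{m+1}$ be the distances from $U_i$ to its nearest neighbours, capped at $1/n$, and put $\omega_i=d_1\cdots d_md_{m+1}^\alpha$. Given $\theta$, the $U_k$ are independent with bounded density. Take a union bound over the $j\le m+1$ neighbours whose distance is not capped. There are at most $n^j$ choices, and rescaling their distances by $n$ contributes $(C/n)^j$. By (2.4),
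$$P(\omega_i\le y\mid\theta,U_i)\le CN(y)/n. \tag{5.2}$$
Let $t=c_0\bar\sigma$, with $c_0\le1/2$ a small constant chosen in Step 2. Steps 3 and 4 will show that
$$I_i\le C\sigma^{-2},\qquad nE[I_i1\{\omega_i>t\}\mid\theta,U_i]\le C\,\frac{N(\bar\sigma)}{\bar\sigma^2}=C\,\frac p{r^2}. \tag{5.3}$$

*Step 2: freezing.* If $\sigma\ge t_*$, let $B=\emptyset$. Otherwise, given all other variables, put each $i$ into a random set $B$ independently, with probability
$$\chi_i=\cos^2\Big(\frac\pi2\min\{1,(\omega_i/t-1)_+\}\Big).$$
Then $B$ contains all $i$ with $\omega_i\le t$, and only indices with $\omega_i\le2t$. By (5.2) and (2.2), $E|B|\le Cc_0^{2/3}p$. We fix $c_0$ so that $E|B|\le(p-1)/2$.

Let $\chi_B(U)$ be the conditional probability of the set $B$, and $P_B$ the orthogonal projection on $\{Z_i:i\in B\}^\perp$. For fixed data and fixed $B$, the vector field
$$\theta\mapsto P_B(\hat\theta-\theta)\,\Pi(\theta)\,\chi_B(U)\,f(y|U)$$
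is Lipschitz with compact support, so its divergence integrates to zero. Sum over $B$, integrate over the data, and use $P_BZ_i=0$ for $i\in B$. We obtain
$$\frac{p-1}2\le E\,\mathrm{tr}P_B=E\Big[(\hat\theta-\theta)'P_B\Big(\nabla\log\Pi+\sum_iZ_i\zeta_i\Big)\Big], \tag{5.4}$$
where $\zeta_i=\partial_i\log\chi_B+1\{i\notin B\}\,\partial_i\log f$.

Given $(\theta,U,Y,B)$, the $Z_i$ are independent, with means $\theta U_i/a^2$ and covariances at most $I$. By Cauchy–Schwarz and $n|\theta|^2\le p$,
$$E\Big|\sum_iZ_i\zeta_i\Big|^2\le p\sum_iE[(1+U_i^2)\zeta_i^2].$$
By (5.3), the terms $1\{i\notin B\}\partial_i\log f$ contribute at most $Cp/r^2$ to the last sum. When $\sigma\ge t_*$, the indices with $\omega_i\le t$ are handled by (5.2) and the bound $I_i\le C\bar\sigma^{-2}$.

For the other terms, $E[(\partial_j\log\chi_B)^2\mid U]=\sum_i(\partial_j\chi_i)^2/(\chi_i(1-\chi_i))$. Almost everywhere, $|\nabla_U\omega_i|\le C$, and $\partial_j\omega_i=0$ unless $|U_j-U_i|\le1/n$. These terms thus contribute at most
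$$Ct^{-2}\sum_iE[(1+U_i^2)1\{\omega_i\le2t\}]\le Cp/r^2.$$
Cauchy–Schwarz in (5.4) now gives $(p-1)/2\le C(p/r)(E|\hat\theta-\theta|^2)^{1/2}$, which is (5.1).

*Step 3: proof of (5.3) in case (a).* Let $\varphi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. With $e_j=2^{-j}/n$ and independent coefficients $\xi_{jkl}$ of density $\pi_0$, define
$$g(u)=u+c_1\sum_{j\ge0}\nu_je_j^s\sum_{k\in\mathbf Z}\sum_{l=0}^m\xi_{jkl}\,(u/e_j-k)^l\,\varphi(u/e_j-k).$$
Here $\nu_j=1$ if $s>1$, and $\nu_j=\min(e_j/\bar\sigma,\bar\sigma/e_j)^{1/4}$ if $s=1$.

For $q\le m+1$, the $q$th derivative of level $j$ is bounded by $Cc_1\nu_je_j^{s-q}$. In both cases $\sum_j\nu_je_j^{s-1}\le C$, so $|g'-1|\le1/2$ for small $c_1$. For non-integer $s$,
$$|g^{(m)}(u)-g^{(m)}(v)|\le Cc_1\sum_je_j^\alpha\min(1,|u-v|/e_j)\le Cc_1|u-v|^\alpha.$$
Thus $g(a\,\cdot)$ satisfies (3) and (4) when $c_1$ is small. The score $\partial_i\log f$ is a conditional expectation of $g'(U_i)\varepsilon_i/\sigma$, whence $I_i\le C\sigma^{-2}$.

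Fix $U$ and $i$. Choose $j$ with $d_{m+1}/4<e_j\le d_{m+1}/2$, and $k$ with $|U_i/e_j-k|\le1/2$. Let $\mathcal N$ be the set of $l\ne i$ with $|U_l-U_i|<d_{m+1}$; it has at most $m$ elements. Consider
$$\psi(u)=c_1\nu_je_j^s\,\varphi(u/e_j-k)\prod_{l\in\mathcal N}\frac{u-U_l}{e_j}.$$
This function vanishes at every $U_l$ with $l\ne i$, and satisfies $|\psi(U_i)|\ge c\nu_j\omega_i$ and $|\psi'|\le C$. It is the derivative of $g$ along a direction $z$, with $|z|\le C$, in the coefficients $\xi_{jk0},\dots,\xi_{jkm}$.

Let $L$ be the Gaussian likelihood given $g$ and $U$, so that $f=E_\xi L$. Then $\partial_iL=g'(U_i)\,\partial_zL/\psi(U_i)$. Integration by parts along $z$ yields
$$\partial_i\log f=-\frac1{\psi(U_i)}\,E\Big[\psi'(U_i)+g'(U_i)\sum_lz_l\frac{\pi_0'}{\pi_0}(\xi_{jkl})\ \Big|\ Y,U\Big].$$
Hence $I_i\le C(\nu_j\omega_i)^{-2}$. For $\omega_i>t$ this is at most $C\bar\sigma^{-1/2}\omega_i^{-3/2}$, with either choice of $\nu_j$. By (5.2) and (2.2),
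$$nE[I_i1\{\omega_i>t\}\mid\theta,U_i]\le C\bar\sigma^{-1/2}\sum_{q\ge0}(2^qt)^{-3/2}N(2^{q+1}t)\le CN(\bar\sigma)/\bar\sigma^2.$$

*Step 4: proof of (5.3) in case (b).* Revealing the $Y_l$, $l\ne i$, can only increase $I_i$. The ranking then tells in which interval between them $Y_i$ falls, and the score is $\sigma^{-1}E[\varepsilon_i\mid\text{that interval}]$.

Let $\sigma x$ be the distance from $U_i$ to the nearest of these $Y_l$. One of the intervals contains all outcomes with $|\varepsilon_i|<x$. As $E\varepsilon_i=0$, the conditional second moment of the score is at most $C\sigma^{-2}e^{-x^2/4}$. Averaging over the $Y_l$,
$$I_i\le C\sigma^{-2}\min\Big\{1,\sum_{l\ne i}e^{-(U_l-U_i)^2/(6\sigma^2)}\Big\}\le C\min\Big\{\sigma^{-2},\sum_{l\ne i}(U_l-U_i)^{-2}\Big\}.$$
If $\bar\sigma>1/n$, then $\bar\sigma=\sigma$ and the first bound gives (5.3). Otherwise the second gives $nE[I_i1\{\omega_i>t\}\mid\theta,U_i]\le Cn^2/t$, which is again (5.3).

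*Step 5: no noise.* For $\sigma\le t_*$ the priors and the bound (5.1) do not depend on $\sigma$. In case (a), the vector $(g(U_i))_i$ has a Lebesgue density given distinct $U_i$, because at a fine level each point has its own bump. The law of the data given $\theta$ therefore converges in total variation as $\sigma\to0$. In case (b) the same holds because the ranks converge almost surely. Thus (5.1) extends to $\sigma=0$. $\square$

## 6 A comparison with the maximum rank correlation estimator

Han's estimator maximizes $\sum_{i<j}\mathrm{sign}(Y_i-Y_j)\,\mathrm{sign}(b'X_i-b'X_j)$. For a strictly increasing link, this is equivalent to the idealized criterion of Geenens and Simar, in which $g$ is known. When the noise is small, the jumps of the criterion produce a cube-root effect of the kind studied by Kim and Pollard (1990).

**Proposition 6.1.** *Let $p=2$, $X\sim N(0,I_2)$, $\varepsilon\sim N(0,1)$ and $g(u)=u$. If $Cn^{-2}\le\sigma\le n^{-1/2}$, then with probability at least $c$ every maximizer of Han's criterion lies at distance at least $c(\sigma/n)^{2/3}$ from $\beta_0$.*

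The ratio of this bound to $r_1$ is of order $\min\{n^2\sigma,1/(n\sigma^2)\}^{1/6}$. At $\sigma=1/n$ the bound is of order $n^{-4/3}$, while our rank estimator attains $n^{-3/2}$.

**Proof.** Take $\beta_0=(1,0)'$ and $b_\phi=(\cos\phi,\sin\phi)'$. The criterion at $b_\phi$, minus its value at $\beta_0$, is a sum $\mathcal M(\phi)$ over pairs of a kernel $k_\phi$. We have $|k_\phi|=2$ when $X_i-X_j$ lies in a double wedge of angle $|\phi|$, and $k_\phi=0$ otherwise. Thus $Ek_\phi^2=4|\phi|/\pi$.

Put $\phi_0=c_2(\sigma/n)^{2/3}$ with $c_2$ small, so that $n\phi_0\le c_2$. The constant in the lower bound on $\sigma$ is chosen so that $n^2\phi_0\ge1$. We bound the three terms of the Hoeffding decomposition of $\mathcal M$.

In the wedge, $|\beta_0'(X_i-X_j)|\le|\phi|\,|X_i-X_j|$, so $|Ek_\phi|\le C\phi^2/\sigma$. For $|\phi|\le\phi_0$, the mean of $\mathcal M$ is thus at most $Cc_2^{3/2}n\sqrt{\phi_0}$ in absolute value.

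A double wedge of angle $\phi$ with apex $x$ has Gaussian measure at most $C\phi(1+|x|)$. The first projection of $k_\phi$ is therefore Lipschitz in $\phi$, with constant $C(1+|X_i|)$. Write it as the integral of its derivative. The linear term then has expected supremum over $|\phi|\le\phi_0$, in absolute value, at most $Cn^{3/2}\phi_0\le C\sqrt{c_2}\,n\sqrt{\phi_0}$.

Let $\mathcal D(\phi)$ be the degenerate term, and $\bar k$ its kernel at $\phi_0$. This kernel is bounded, $E\bar k^2\asymp\phi_0$, and $E[\bar k^2\mid X_1,Y_1]\le C\phi_0(1+|X_1|)$. So $E\mathcal D(\phi_0)^2\asymp n^2\phi_0$. Expanding the fourth power,
$$E\mathcal D(\phi_0)^4\le C\big(n^2E\bar k^4+n^3E(E[\bar k^2\mid X_1,Y_1])^2+n^4(E\bar k^2)^2\big)\le C(n^2\phi_0)^2.$$
As $\mathcal D(\phi_0)$ is centered, the Paley–Zygmund inequality for its positive part gives $P(\mathcal D(\phi_0)\ge c_3n\sqrt{\phi_0})\ge c_3$, with $c_3$ independent of $c_2$.

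Finally we use the maximal inequality for degenerate U-processes (Nolan and Pollard (1987), Chen and Kato (2020)). For a VC class of kernels with envelope $F$, the expected supremum of the degenerate sums is at most $Cn\|F\|_2$. Hence $E\sup_{|\phi|\le\epsilon\phi_0}|\mathcal D(\phi)|\le Cn\sqrt{\epsilon\phi_0}$.

Choose $c_2$ and $\epsilon$ small. By Markov's inequality, $\mathcal M(\phi_0)>\sup_{|\phi|\le\epsilon\phi_0}\mathcal M(\phi)$ with probability at least $c_3/2$. $\square$

## 7 Conclusion

Under assumptions (1)–(4) and for $n\ge Cp$, an unknown and possibly non-monotone link of smoothness $s$ costs only a constant factor while $\sigma\ge n^{-s}$. Discarding everything but the ranks is also free, in order of magnitude, while $\sigma\ge1/n$, and at all noise levels in $[0,1]$ for Lipschitz links. Below these thresholds the accuracy is governed by the number of nearly tied observations. To reach it, the ranks must be used differently than by maximizing their correlation.

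Some questions remain. For integer $s\ge2$ and $\sigma<n^{-s}$, we have not determined the rate beyond its power of $n$. The estimator adapts to $\sigma$, but takes $s$ and $K$ as given. Discrete covariates are not covered.

## APPENDIX

We prove Lemma 3.2. Replacing $Y$ by $-Y$ if necessary, assume $\epsilon_*=1$. Write $\beta_0=\kappa b+\delta v$, with $v\perp b$ a unit vector and $\delta\ge0$. With $V_i=v'X_i$, the true index is $U_i=\kappa T_i+\delta V_i$. For small $\bar\tau$, assumption (2ii) applies to $b$, and we have $d/2\le\delta\le d$, $\kappa\ge1/2$ and $1-\kappa\le\delta^2$.

**Scales.** Put $t=\rho^{-1}(\tau)$ and $h=\sigma+\tau$. Since $\rho(t)/t$ is nonincreasing, $t/\bar\sigma\ge\tau/r\ge G$. Next, $t/\tau=\sqrt{N(t)/p}$. This is at least $G$ if $t\ge n^{-s}$, and at least $cG^{1/3}$ otherwise, by (2.2). Thus $t\ge cG^{1/3}h$, and for large $G$ we have $t_*\le h\le t$. From $N(h)\ge(h/t)N(t)$ we get
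$$\Phi(\tau)\ge(t/h)^{1/4}\sqrt p\,N(t)^{1/4}\ge c\,G^{1/12}\sqrt p\,N(t)^{1/4}. \tag{A.1}$$

**Counting groups.** Each cell has probability between $c/n$ and $1/(4n)$, so the expected number of groups in $J_*$ is at least $cn$. Changing one observation changes this number by at most two. By the bounded differences inequality, $J_*$ contains at least $cn$ groups outside an event of probability $e^{-cn}\le\exp(-pG^{1/24})$.

From now on we exclude this event and condition on the cell, if any, of each observation. The observations remain independent. Within a group, the density of each $T_i$ is comparable to the uniform density on the cell. By (2.4) and a union over $(i,j)$, each group satisfies
$$P(\omega\le y)\asymp N(y)/n. \tag{A.2}$$
In any window, the expected number of groups with $N(\omega)\le x$ is thus at most $Cx$. Summing over dyadic values of $x$,
$$\sum_{\text{groups}}E[w1\{\omega\le y\}]\le CN(y)^{3/4},\qquad\sum_{\text{groups}}Ew^2\le CN(t)^{1/2}. \tag{A.3}$$

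**Fluctuations.** Let $E_T$ denote expectation given the $T_i$ of a group. Let $u\perp b$ be a unit vector. By assumption (2), under $E_T$ the variables $u'X_i$ are independent, with densities at most $K^2e^{-|x|/K}$. As $w\le p^{-1/4}$,
$$E|wS\,u'W|^k\le k!\,C^kp^{-(k-2)/4}Ew^2\qquad(k\ge2).$$
Apply Bernstein's inequality on a $\frac12$-net of the unit sphere of $b^\perp$, of size at most $5^p$. For $z\ge p$, with probability at least $1-Ce^{-z}$, all windows satisfy
$$|\Gamma_J-E\Gamma_J|\le C\big(N(t)^{1/4}\sqrt z+p^{-1/4}z\big)\le CN(t)^{1/4}z/\sqrt p.$$

Let $\bar W=W-E_TW$. Since $\sum a_i=0$, assumption (2ii) gives $|E_TW|\le Cn^{-1/2}$. By (A.3), replacing $W$ by $\bar W$ changes $E\Gamma_J$ by at most $Cn^{-1/2}N(t)^{3/4}\le CN(t)^{1/4}$. Take $z=pG^{1/24}$ and use (A.1). With the required probability, for all $J$ and all unit $u\perp b$,
$$\Big|u'\Gamma_J-\sum_{\text{groups in }J}E[wq_u]\Big|\le CG^{-1/24}\Phi(\tau),\qquad q_u=E_T[S\,u'\bar W]. \tag{A.4}$$

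**The response function.** Given the covariates of a group, $S$ has mean $\Psi(x)$, where $x=\sum a_ig(U_i)$. The function $\Psi$ depends on the $T_i$ only, is nondecreasing, and is bounded by one. By assumption (1) and $\max|a_i|=1$, the density of $\sum a_i\varepsilon_i$ is at most $K$, and at least $c$ on $[-c,c]$. Two consequences follow.

* If $s>1$, then $\Psi'\le C/(h+\omega)$. For every $A$, also $\Psi'(x)\ge c_A/(h+\omega)$ on $|x|\le A(\omega+\tau)$.
* If $s=1$ and $\sigma>0$, then $\Psi$ is odd, $\Psi'\le C/\sigma$, and $\Psi'(x)\ge c/\sigma$ on $|x|\le c\sigma$. If $s=1$ and $\sigma=0$, then $\Psi=\mathrm{sign}$.

Put $x_0=\sum a_ig(\kappa T_i)$. By (2.5), $|x_0|\le K\omega$.

**Proof of (3.1).** We have $q_u=E_T[(\Psi(x)-\Psi(x_0))\,u'\bar W]$, so we may assume $\delta>0$. If all $\delta|V_i|\le1$, then $|x-x_0|\le K\delta\sum|V_i|$ by assumption (4). Otherwise $|\Psi(x)-\Psi(x_0)|\le2\le2\delta\sum|V_i|$. It follows that
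$$|q_u|\le\frac{C\delta}{\sigma+\delta+\omega}\quad(s>1),\qquad|q_u|\le\frac{C\delta}{\sigma+\delta}\quad(s=1). \tag{A.5}$$

For $s=1$ we need one more bound. Pass from $x$ to $x_0$ by replacing $U_i$ with $\kappa T_i$, one observation at a time, conditionally on the other. By assumption (3), for every $y$ the function $F=\Psi(g(\cdot)-y)$ has total variation at most $4K$. Hence
$$\int|F(\kappa T+\delta V)-F(\kappa T)|\,dT\le C\delta|V|.$$
Let $\zeta$ be the projection of $X_i$ on the span of $u$ and $v$. Given the cell, $(T_i,\zeta)$ has density at most $Cne^{-|\zeta|/K}$. Also $|u'\bar W|\le C+\sum|u'X_i|$. Integrating first in $T_i$, we obtain for each group
$$E|q_u|\le Cn\delta. \tag{A.6}$$

Put $y_k=2^k(\sigma+\delta)$. By (A.3) and (A.5), the event $\omega\le y_0$ contributes at most $C\Phi(\delta)$ to $\sum E[w|q_u|]$. The event $y_k<\omega\le y_{k+1}$ contributes at most
$$C\delta N(y_k)^{3/4}/y_k\le C2^{-k/4}\Phi(\delta).$$
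For $s>1$ this follows from (A.3) and (A.5). For $s=1$ it follows from (A.6): the event is empty unless $y_k<1/n$, and then $N(y_k)=n^2y_k$ and $w\le N(y_k)^{-1/4}$. Summing over $k$ and using (A.4) proves (3.1).

**Proof of (3.2).** Now $\tau/4\le\delta\le2\tau$, and we consider the groups in $J_*$. Replace $g$ outside $J_0$ by its continuous extension with slope one. This leaves $x_0$ unchanged, and alters $x$ only if some $\delta|V_i|$ exceeds $1/(8K)$. Each $q_v$ therefore changes by at most $C\tau^2$, and $\sum E[wq_v]$ by at most $C\tau^2n^{3/4}$. Since $h\le2$, (2.2) gives $\Phi(\tau)\ge\tau n^{3/4}/2$. The change is thus at most $C\tau\Phi(\tau)$.

We may now suppose that $g$ has slopes in $[1/K,K]$ on all of $\mathbf R$. Let $x^{(i)}$ be $x$ with $V_i$ replaced by a conditionally independent copy $\tilde V_i$. As $\Psi(x)$ is monotone in $V_i$, in the direction of the sign of $a_i$,
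$$q_v=\sum_ia_i\,\mathrm{Cov}_T(\Psi(x),V_i)=\frac12\sum_i|a_i|\,E_T\big[|\Psi(x)-\Psi(x^{(i)})|\,|V_i-\tilde V_i|\big]\ge0. \tag{A.7}$$
We claim that, for a small constant $c_1\le1$,
$$q_v\ge c\,\tau/h\qquad\text{whenever }\omega\le c_1h. \tag{A.8}$$

Choose $i$ with $|a_i|=1$. With conditional probability at least $1/2$, all $|V_j|$ and $|\tilde V_i|$ are at most $C$, and $|V_i-\tilde V_i|\ge c$. On this event $|x|$ and $|x^{(i)}|$ are at most $C(\omega+\tau)$, and $|x-x^{(i)}|\ge c\tau$. The lower bounds on $\Psi'$ and (A.7) then give (A.8) if $s>1$. They also give it if $s=1$ and $\tau\le c_2\sigma$, provided $c_1$ and $c_2$ are small.

It remains to treat $s=1$ with $\tau>c_2\sigma$. Number the pair so that $a=(1,-1)$. Then
$$\delta\,v'\bar W=U_1-U_2+O(\omega+\delta n^{-1/2}).$$
The product $\Psi(x)(U_1-U_2)$ is nonnegative. With conditional probability at least $1/2$ we have $|U_1-U_2|\ge c\tau$, and then $|\Psi(x)|\ge c$. Hence $q_v\ge c-C(\omega/\tau+n^{-1/2})$, with $c$ depending on $c_2$ but not on $c_1$. Since $\omega/\tau\le c_1(1+1/c_2)$, (A.8) follows for small $c_1$ and large $n$.

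Finally, $w\ge N(h)^{-1/4}$ when $\omega\le h$, because $t_*\le h\le t$. By (A.2), the expected number of groups in $J_*$ with $\omega\le c_1h$ is at least $cN(h)$. Together with (A.7) and (A.8), this gives
$$\sum E[wq_v]\ge c\,\frac\tau h\,N(h)^{3/4}=c\,\Phi(\tau).$$
For small $\bar\tau$ and large $G$, this dominates both the cost of modifying $g$ and the error in (A.4). As $\beta_0'\Gamma_{J_*}=\delta\,v'\Gamma_{J_*}$, inequality (3.2) follows. $\square$

## References

[1] Balcan M.-F. and Long P.M. (2013). Active and passive learning of linear separators under log-concave distributions, Proc. 26th Conference on Learning Theory, 288-316.

[2] Birgé L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators, Ann. Inst. H. Poincaré Probab. Statist., 42, 273-325.

[3] Chen X. and Kato K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications, Probab. Theory Related Fields, 176, 1097-1163.

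[4] Fan Y., Han F., Li W. and Zhou X.-H. (2020). On rank estimators in increasing dimensions, J. Econometrics, 214, 379-412.

[5] Geenens G. and Simar L. (2005). Index coefficients estimation in single-index models: the generalized maximum rank correlation estimator, Technical Report 0560, IAP Statistics Network.

[6] Gill R.D. and Levit B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, Bernoulli, 1, 59-79.

[7] Goffin J.-L. (1977). On convergence rates of subgradient optimization methods, Math. Programming, 13, 329-347.

[8] Han A.K. (1987). Non-parametric analysis of a generalized regression model, J. Econometrics, 35, 303-316.

[9] Härdle W. and Stoker T.M. (1989). Investigating smooth multiple regression by the method of average derivatives, J. Amer. Statist. Assoc., 84, 986-995.

[10] Hristache M., Juditsky A. and Spokoiny V. (2001). Direct estimation of the index coefficient in a single-index model, Ann. Statist., 29, 595-623.

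[11] Ichimura H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models, J. Econometrics, 58, 71-120.

[12] Kim J. and Pollard D. (1990). Cube root asymptotics, Ann. Statist., 18, 191-219.

[13] Lovett S. and Meka R. (2015). Constructive discrepancy minimization by walking on the edges, SIAM J. Comput., 44, 1573-1582.

[14] Nolan D. and Pollard D. (1987). U-processes: rates of convergence, Ann. Statist., 15, 780-799.

[15] Pananjady A. and Foster D.P. (2021). Single-index models in the high signal regime, IEEE Trans. Inform. Theory, 67, 4092-4124.

[16] Plan Y. and Vershynin R. (2016). The generalized Lasso with non-linear observations, IEEE Trans. Inform. Theory, 62, 1528-1537.

[17] Shen Y., Gao C., Witten D. and Han F. (2020). Optimal estimation of variance in nonparametric regression with random design, Ann. Statist., 48, 3589-3618.

[18] Sherman R.P. (1993). The limiting distribution of the maximum rank correlation estimator, Econometrica, 61, 123-137.

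[19] Yatchew A. (1997). An elementary estimator of the partial linear model, Economics Letters, 57, 135-143.
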